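# The computational price of order selection with confidence for normal location mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite sample confidence bounds for the number of components (the order) of a mixture can be built from split likelihood ratio tests, but their guarantee requires a global likelihood maximum. We determine what can be achieved in polynomial time for mixtures of identity-covariance normal distributions with means in a ball of fixed radius, when the order and the dimension may both be large. Let $\Delta$ be the Hellinger distance from the true density to the mixtures of smaller order. Up to factors polynomial in the order and dimension, and subpolynomial in $1/\Delta$, the sample size needed to find the order is $\Delta^{-2}$ with unlimited computation. In polynomial time it is $\Delta^{-4}$, unless $\mathsf{NP}=\mathsf{RP}$. The exponent 4 is attained by a sequential testing procedure that has finite sample coverage, fits no mixture, and assumes no separation, minimum weight or bound on the order. The matching lower bound holds for all polynomial-time estimators, with or without a coverage guarantee. It also extends to unknown covariance matrices lying between the identity and a fixed multiple of it.

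## 1 Introduction

Let $\phi$ be the standard normal density on $\mathbb R^d$. Fix $R\ge1$ and let $\mathbb B=\{\theta\in\mathbb R^d:|\theta|\le R\}$. For a probability measure $\mu$ on $\mathbb B$, put $f_\mu=\int\phi(\cdot-\theta)\,d\mu(\theta)$, and define
$$\mathcal M_g=\{f_\mu:\mu\text{ is supported on at most }g\text{ points of }\mathbb B\}.$$
We observe independent variables $X_1,\dots,X_n$ with density $f_0=f_\mu$. The order $g_0$ of $f_0$ is the least $g$ with $f_0\in\mathcal M_g$, and is infinite if there is no such $g$.

Nguyen, Fryer and McLachlan (2021), following Wasserman, Ramdas and Balakrishnan (2020), study the sequential testing procedure (STP) that tests $\mathrm H_g:f_0\in\mathcal M_g$ for $g=1,2,\dots$ and returns the first index $\hat g_n$ that is not rejected. They prove that tests of level $\alpha$ give
$$\Pr\nolimits_{f_0}(g_0\ge\hat g_n)\ge1-\alpha .\tag{1}$$
We call an estimator that satisfies (1) for all $d$, $n$ and $f_0$ a *level $\alpha$ lower confidence bound*. Informative upper bounds do not exist in this setting (cf. Donoho, 1988).

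Their tests are split likelihood ratio tests, whose validity rests on the global maximum of the likelihood over $\mathcal M_g$. In practice that maximum is sought by the EM algorithm, which can stop at poor local maxima (Jin et al., 2016). Their simulations also show that $\hat g_n$ falls well short of $g_0$ when there are many overlapping components. This raises two questions. How many observations does it take for the bound to equal $g_0$? Does the answer change if the bound must be computed in polynomial time?

To state the answers, write $H(f,f')=\|\sqrt f-\sqrt{f'}\|_2$ and
$$\Delta_g(f_0)=\inf_{f\in\mathcal M_g}H(f_0,f),\qquad \Delta(f_0)=\Delta_{g_0-1}(f_0).$$
We say that an order estimator *has exponent* $\kappa>0$ if there is a constant $C$ such that, for every $d$ and every $f_0$ with $2\le g_0<\infty$,
$$n\ge C(g_0d)^C\,\Delta(f_0)^{-\kappa}\quad\Longrightarrow\quad\Pr\nolimits_{f_0}(\hat g_n=g_0)\ge 2/3 .\tag{2}$$
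An estimator is *polynomial-time* if it is a randomized algorithm that reads binary digits of the observations and halts in time polynomial in $n$ and $d$.

**Theorem 1.** *Fix $R\ge1$ and $\alpha\in(0,1/6]$.*

*(a) For every $\kappa>2$, some level $\alpha$ lower confidence bound has exponent $\kappa$. No estimator has an exponent below 2.*

*(b) For every $\kappa>4$, some polynomial-time level $\alpha$ lower confidence bound has exponent $\kappa$.*

*(c) If any polynomial-time estimator has an exponent below 4, then $\mathsf{NP}=\mathsf{RP}$.*

Part (a) is a benchmark, obtained by standard testing arguments (Le Cam, 1973; Birgé, 1983). Parts (b) and (c) are the contribution of this paper. Unless $\mathsf{NP}=\mathsf{RP}$, they show that polynomial time squares the required sample size, in the sense of (2). The coverage guarantee (1) does not raise the exponent. Part (c) applies to every polynomial-time implementation of the STP, of bootstrap tests, and of criteria such as the AIC and BIC.

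Reading the order from the rank of a moment matrix goes back to Lindsay (1989) and Dacunha-Castelle and Gassiat (1997). Non-asymptotic results of this kind are due to Liu and Zhang (2024) and Gassiat and Naulet (2026). The latter obtain minimax error rates over classes with a given minimum weight and separation, where collinear means are the hardest case up to constants. Criterion (2) instead measures each mixture against its own distance $\Delta$. For univariate mixtures, Li, Liu and Moitra (2021) approximate the number of components needed for a given accuracy in polynomial time, up to a polylogarithmic factor. For a fixed number of components, He and Cheng (2026) attain sharp estimation rates in polynomial time. Our lower bound lets the order grow.

The recursion in our test is the implicit moment method of Liu and Li (2022) and Diakonikolas and Kane (2024). They use it to learn a mixture with a known bound on its order, and an error of size $n^{-1/4}$ already appears in the latter work. We turn a failure of the recursion into a valid rejection, and its success into a bound on $\Delta_g$. The last step adapts a recombination argument of Hayakawa, Oberhauser and Lyons (2022). Comparisons between Hellinger distance and moment tensors are developed by Doss et al. (2023).

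On the negative side, Tosh and Dasgupta (2018) prove that maximizing a spherical mixture likelihood is NP-hard, for data sets that need not come from the model. Statistical query and lattice-based lower bounds are known for non-spherical components (Diakonikolas, Kane and Stewart, 2017; Gupte, Vafa and Vaikuntanathan, 2022). Blanc et al. (2025) derive sample–time tradeoffs from NP-hardness for specially constructed concept classes. Like theirs, our reduction supplies data that the algorithm cannot tell from a suitable instance within its sample budget. We know of no earlier result that identifies the polynomial-time exponent for mixture order.

Section 2 constructs the confidence bound and Section 3 gives the reduction. Section 4 records two extensions, and Section 5 concludes. All proofs are collected in the Appendix.

## 2 Confidence via rank tests

If $\mu$ has at most $g$ atoms, then $\int qq^\top d\mu$ has rank at most $g$ for every vector-valued function $q$. We test this for polynomial maps $q$ of increasing degree, each chosen from earlier data so that its dimension stays small.

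Let $K$ be the least integer with $K\ge6R^2$ and $K!\ge n(3R^2)^K$. For fixed $R$ we have $K=O(\log n/\log\log n)$, so $e^{K}=n^{o(1)}$. For $y\in\mathbb C^d$, write $y^*=(1,y/\sqrt K)$. Draw independent standard normal vectors $Z_i'$ and set $Y_i=X_i+\mathrm iZ_i'$. The imaginary noise cancels the real noise in the expectation of every polynomial.

To test $\mathrm H_g$, set
$$L=g(d+1),\qquad B=\Big\lceil8\log\frac{KL^2g(g+1)}{\alpha}\Big\rceil,\qquad b=\Big\lfloor\frac n{KB}\Big\rfloor,\qquad\tau=\frac{2L\,6^K}{\sqrt b}.$$
If $b=0$, do not reject. Otherwise form $K$ disjoint batches of the $Y_i$, each made of $B$ blocks of size $b$. Put $p_0\equiv1$, and for $j=1,\dots,K$ proceed as follows.

1. Let $q_j(y)=p_{j-1}(y)\otimes y^*$, a vector with at most $L$ entries.
2. Average $\operatorname{Re}\{q_j(Y_i)q_j(Y_i)^\top\}$ over each block of batch $j$, using the transpose without conjugation. Let $\hat S_j$ be the entrywise median of these $B$ averages.
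3. If $\hat S_j$ has more than $g$ eigenvalues above $2\tau$, reject $\mathrm H_g$ and stop. Otherwise let $U_j$ hold its $g$ leading orthonormal eigenvectors (all of them, if there are fewer), and put $p_j=U_j^\top q_j$.

Let $\hat g_n$ be the first $g<n$ for which $\mathrm H_g$ is not rejected, and let $\hat g_n=n$ if there is none.

**Theorem 2.** *There is a constant $C_R$, depending only on $R$, with the following property. For all $d$, $n$, $\alpha\in(0,1)$ and every probability measure $\mu$ on $\mathbb B$, with probability at least $1-\alpha$ both*
$$\hat g_n\le g_0\qquad\text{and}\qquad\Delta_{\hat g_n}(f_0)\le C_R\,e^{3K}\,\hat g_nd\left\{\frac{\log(2\hat g_nd/\alpha)}{n}\right\}^{1/4}.\tag{3}$$
*For fixed $R$, the estimator is computable in time polynomial in $n$, $d$ and $\log(1/\alpha)$.*

The first inequality is the confidence statement (1). The second supplies information in the other direction: some mixture of the reported order is close to the truth, even if $g_0=\infty$. The procedure certifies that such a mixture exists without finding it.

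## 3 Hardness via vertex cover

We encode a graph in a mixing measure whose moments can be matched in many ways, so that the smallest number of atoms reveals the size of a minimum vertex cover. The building block is a small perturbation of the cube $\{\pm1\}^D$. Write $M=2^{D-1}$ and $h(r)=\sum_{i\le r}\binom Di$.

**Lemma 1.** *For each $D\ge2$ there are affine functions $\ell_1,\dots,\ell_D$ with rational coefficients for which the following holds. The map $Q(x)=(x_i^2-\ell_i(x))_{i\le D}$ has exactly $2^D$ zeros in $\mathbb R^D$, all nonsingular. Their set $\mathbb V$ splits into two sets $\mathbb V^+$ and $\mathbb V^-$ of size $M$ such that:*

*(i) there are probability measures $\sigma^+,\sigma^-$, with supports exactly $\mathbb V^+,\mathbb V^-$ and algebraic weights, whose moments agree up to degree $D-1$;*

*(ii) for each $r\le D$, no nonzero signed measure on at most $h(r)$ points of $\mathbb V$ annihilates all polynomials of degree at most $r$.*

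Property (i) is a Cayley–Bacharach relation (see Eisenbud, Green and Harris, 1996), and (ii) is a case of the uniform position principle of Harris (1980). We give a direct proof of both.

Take $D\ge16$, and let $m$ be the least even integer with $m\ge D/2+\sqrt D+1$. Then $6\le m\le D-1$. Hoeffding's inequality gives
$$h(m-1)\ge(1-e^{-2})2^D\ge 3M/2+1.\tag{4}$$
Pick $x^\pm\in\mathbb V^\pm$. Choose affine coordinates $(s,y)\in\mathbb R\times\mathbb R^{D-1}$, with algebraic coefficients, in which $x^+=(1,0)$ and $x^-=(0,0)$.

Let $\Gamma$ be a simple graph with vertices $1,\dots,N$ and a nonempty edge set $E$. Denote the size of its smallest vertex cover by $\operatorname{vc}(\Gamma)$. We work in dimension $d=N+(D-1)|E|$, with a coordinate $s_v$ for each vertex and a vector of coordinates $y_e\in\mathbb R^{D-1}$ for each edge. For $e=\{u,v\}$ with $u<v$, let $\iota_e(s,y)$ be the point with
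$$s_u=s,\qquad s_v=1-s,\qquad y_e=y,$$
and all other coordinates zero.

Thus $\iota_e$ sends $x^+$ and $x^-$ to the unit vectors $\mathbf e_u$ and $\mathbf e_v$. We call the other points of $\iota_e(\mathbb V)$ the *private points* of $e$; they belong to no other edge. The points of $\mathbb W=\bigcup_e\iota_e(\mathbb V)$ are bounded and separated by constants that depend only on $D$, because two edges can be placed relative to each other in only finitely many ways.

For $\omega\in\{+,-\}^E$, define
$$\mu_\omega=\frac1{|E|}\sum_{e\in E}\iota_e\sigma^{\omega_e},$$
where $\iota_e\sigma$ is the image measure. All the $\mu_\omega$ have the same moments up to degree $D-1$. Each edge contributes $M-1$ private atoms and an atom at one of its endpoints. The smallest number of atoms among the $\mu_\omega$ is therefore
$$g^*=(M-1)|E|+\operatorname{vc}(\Gamma).\tag{5}$$
The next lemma shows that no atom can be saved even if only about half as many degrees must be matched.

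**Lemma 2.** *There is a constant $c$, depending only on $D$, with the following property. Let $\Gamma$ be a graph as above, and let $\nu$ be a mixture of fewer than $g^*$ normal distributions on $\mathbb R^d$, with degenerate normals and point masses allowed. Then some monomial of degree at most $m$ has integrals under $\nu$ and $\mu_\omega$ that differ by at least $N^{-c}$.*

Now shrink the measures by a factor $\delta$ and convolve with $\phi$. The resulting densities cannot be told apart with far fewer than $\delta^{-2D}$ observations. Yet the one of order $g^*$ has $\Delta\gtrsim\delta^m$, up to powers of $N$. Since $2D/m\to4$ as $D\to\infty$, an estimator with exponent below 4 would compute $g^*$ from a sample that anyone can generate.

**Theorem 3.** *Fix $R,\Lambda\ge1$. For each $d$, let $\mathcal M_1'\subset\mathcal M_2'\subset\cdots$ be classes of densities on $\mathbb R^d$ such that:*

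- *$\mathcal M_g'$ contains every mixture of at most $g$ densities $\phi(\cdot-\theta)$ with $|\theta|\le1$;*
- *every member of $\mathcal M_g'$ is a mixture of at most $g$ normal densities with means in $\mathbb B$ and covariance matrices satisfying $I\preceq\Sigma\preceq\Lambda I$.*

*Define the order, $\Delta$ and exponents relative to these classes. If a polynomial-time estimator has an exponent below 4, then $\mathsf{NP}=\mathsf{RP}$.*

The choice $\mathcal M_g'=\mathcal M_g$ gives Theorem 1(c). The theorem also covers a common unknown covariance matrix, and component-specific matrices as used by Nguyen et al. (2021), under the stated eigenvalue constraints. In those models the hard instances lie on the boundary $\Sigma=I$.

## 4 Extensions

### 4.1 Approximating the order

The obstruction is not confined to the last component.

**Corollary 1.** *In the setting of Theorem 3, for each $\kappa<4$ there is an $\epsilon>0$ such that its conclusion still holds when the event $\hat g_n=g_0$ in (2) is replaced by $|\hat g_n-g_0|\le\epsilon g_0$.*

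### 4.2 A consistent procedure

As in Nguyen et al. (2021), a decreasing level turns the bound into a consistent estimator. Take $\alpha=n^{-2}$ in Section 2. The running time remains polynomial. For each fixed $f_0\in\bigcup_g\mathcal M_g$, inequality (3) and the Borel–Cantelli lemma show that, almost surely, $\hat g_n=g_0$ for all large $n$.

## 5 Conclusions

For identity-covariance normal mixtures with bounded means, order selection with finite sample confidence can be done in polynomial time, without maximizing a likelihood. The sample size exponent rises from 2 to 4, and no polynomial-time method can reduce it unless $\mathsf{NP}=\mathsf{RP}$.

These statements concern exponents. The constants in (3) are large, and we make no claim about performance at moderate sample sizes. The hard instances have growing order and dimension, with $1/\Delta$ a large power of both, so they say nothing about a fixed order or a fixed dimension. We have not settled whether the exponent 4 itself is attained. For unknown covariance matrices we have proved only the lower bound.

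## Appendix

Constants $C,c>0$ may change from line to line. Tensors carry the Euclidean norm. We write $f^n$ for the $n$-fold product of $f$, and use the standard bound $\mathrm{TV}(f^n,f'^n)\le\sqrt n\,H(f,f')$.

### Moments and Hellinger distance

**Lemma 3.** *(a) For probability measures $\mu,\nu$ on $\mathbb B$, let $T_k=\int\theta^{\otimes k}d(\mu-\nu)$. Then*
$$H^2(f_\mu,f_\nu)\le e^{3R^2/2}\sum_{k\ge1}3^k\|T_k\|^2/k!.$$

*(b) Let $\mu,\nu$ be mixtures of possibly degenerate normal distributions, with means in $\mathbb B$ and covariances at most $\Lambda I$. For every monomial $\theta^\beta$ of degree at most $m$,*
$$\Big|\int\theta^\beta d(\mu-\nu)\Big|\le C\,H(\phi*\mu,\phi*\nu),$$
*where $C$ depends only on $m$, $R$ and $\Lambda$.*

*Proof.* (a) Let $u=(f_\mu-f_\nu)/\phi$, let $Z$ be standard normal, and let $\bar\theta$ be the mean of $\mu$. Jensen's inequality gives $f_\mu(x)\ge\phi(x)e^{\bar\theta\cdot x-R^2/2}$. By Cauchy–Schwarz,
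$$H^2\le\int\frac{(f_\mu-f_\nu)^2}{f_\mu}\le e^{R^2/2}\,\mathrm E\{u(Z)^2e^{-\bar\theta\cdot Z}\}\le e^{3R^2/2}\{\mathrm Eu(Z)^4\}^{1/2}.$$
The degree $k$ term $u_k$ in the Hermite expansion of $u$ has $\mathrm Eu_k^2=\|T_k\|^2/k!$. The hypercontractive inequality of Nelson (1973) states that $(\mathrm Eu^4)^{1/2}\le\sum_k3^k\mathrm Eu_k^2$, which gives the claim.

(b) The Hermite product $\mathrm{He}_\beta$ satisfies $\mathrm E\,\mathrm{He}_\beta(\theta+Z)=\theta^\beta$. It involves at most $m$ coordinates, so its second moment is bounded under $f=\phi*\mu$ and $f'=\phi*\nu$, uniformly in $d$. Now use
$$\Big|\int\mathrm{He}_\beta\,(f-f')\Big|\le H(f,f')\,\big\|\mathrm{He}_\beta(\sqrt f+\sqrt{f'})\big\|_2.\qquad\square$$

### Proof of Theorem 2

Fix $g$ with $b\ge1$, and put $S_j=\int q_jq_j^\top d\mu$. For $\theta\in\mathbb B$ we have $|\theta^*|^2\le7/6$ and $|\theta^*|^{2K}\le e^{R^2}$.

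**Step 1: estimation error.** Condition on the batches before the $j$th. By induction, the entries of $q_j(y)$, and also those of $p_j(y)$, are the inner products of $(y^*)^{\otimes j}$ with orthonormal real tensors. Each entry of $q_jq_j^\top$ therefore has the form
$$F(y)=\langle A,(y^*)^{\otimes J}\rangle,\qquad J=2j\le2K,\quad\|A\|\le1,$$
and we may symmetrize $A$.

Given the component mean $\theta$, we have $Y=\theta+W$, where $W=Z+\mathrm iZ'$. The law of $W$ is invariant under multiplication by complex numbers of modulus one. Homogeneous polynomials in $W$ of different degrees are thus orthogonal, and $\mathrm EF(\theta+W)=F(\theta)$. For a symmetric tensor $A'$ of order $k$, we have $\mathrm E|\langle A',W^{\otimes k}\rangle|^2=2^kk!\|A'\|^2$. Expanding $F$ about $\theta$ and using $\binom Jkk!\le J^k$ gives
$$\mathrm E|F(\theta+W)|^2\le\sum_{k=0}^J\binom Jk^2k!\Big(\frac2K\Big)^k|\theta^*|^{2(J-k)}\le(4+|\theta^*|^2)^J\le6^{2K}.$$

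By Chebyshev's inequality, an entry of a block average is within $2\cdot6^K/\sqrt b$ of the corresponding entry of $S_j$ with probability at least $3/4$. By Hoeffding's inequality, the median misses this interval with probability at most $e^{-B/8}$. A union bound over entries and stages shows that
$$\|\hat S_j-S_j\|_{\rm op}\le\tau\quad\text{at every stage reached},\tag{6}$$
except with probability $\alpha/\{g(g+1)\}$. Summing over $g$, we find that (6) holds for all the tests with probability at least $1-\alpha$. We work on this event from now on.

**Step 2: coverage.** If $g\ge g_0$, then $S_j$ has rank at most $g$. By (6), $\hat S_j$ has at most $g$ eigenvalues above $\tau$. So $\mathrm H_g$ is not rejected, and $\hat g_n\le g_0$.

**Step 3: non-rejection yields a subspace.** Suppose that $\mathrm H_g$ is not rejected. On the orthogonal complement of the columns of $U_j$, the quadratic form of $\hat S_j$ is at most $3\tau$, so that of $S_j$ is at most $4\tau$. Hence
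$$\int(|q_j|^2-|p_j|^2)\,d\mu\le4L\tau .$$
Let $v(\theta)=(\theta^*)^{\otimes K}$. Then $p_K(\theta)$ lists the coordinates of the orthogonal projection of $v(\theta)$ onto a subspace of dimension at most $g$. Let $r(\theta)$ be the distance from $v(\theta)$ to that subspace. Since $|q_j|^2=|p_{j-1}|^2|\theta^*|^2$,
$$r(\theta)^2=|\theta^*|^{2K}-|p_K|^2=\sum_{j=1}^K|\theta^*|^{2(K-j)}(|q_j|^2-|p_j|^2).$$
It follows that $\int r^2d\mu\le\rho^2$, where $\rho^2=4e^{R^2}KL\tau$.

**Step 4: the subspace yields a measure with $g$ atoms.** By Carathéodory's theorem, some probability measure on a finite subset of $\mathbb B$ gives $v$ and $r$ the same integrals as $\mu$. Among nonnegative measures $\nu'$ on that subset, minimize $\int r\,d\nu'$ subject to $\int p_K\,d\nu'=\int p_K\,d\mu$. This linear program is feasible, is bounded below, and has at most $g$ equality constraints. It therefore has an optimal solution $\nu'$ with at most $g$ atoms, and $\int r\,d\nu'\le\int r\,d\mu\le\rho$.

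The projections of $\int v\,d\mu$ and $\int v\,d\nu'$ onto the subspace coincide, so $\|\int v\,d(\mu-\nu')\|\le2\rho$. The first coordinate of $v$ equals 1, so the mass of $\nu'$ is within $2\rho$ of 1. Let $\nu$ be the normalization of $\nu'$, or any point mass in $\mathbb B$ if $\nu'=0$. Then $f_\nu\in\mathcal M_g$ and
$$\Big\|\int v\,d(\mu-\nu)\Big\|\le4e^{R^2/2}\rho .$$

**Step 5: Hellinger distance.** With $T_k$ as in Lemma 3,
$$\Big\|\int v\,d(\mu-\nu)\Big\|^2=\sum_{k=1}^K\binom KkK^{-k}\|T_k\|^2\ge\sum_{k=1}^K\frac{e^{-k}}{k!}\|T_k\|^2.$$
Also $\|T_k\|\le2R^k$, and the choice of $K$ gives $\sum_{k>K}(3R^2)^k/k!\le1/n$. Since $3e<9$, Lemma 3(a) yields
$$\Delta_g(f_0)\le C(3^K\rho+n^{-1/2})\le C(3\sqrt6)^KK^{3/4}L\,(B/n)^{1/4},$$
where we used $b\ge n/(2KB)$. As $3\sqrt6<e^2$, taking $g=\hat g_n$ proves (3). If $b=0$ at $g=\hat g_n$, or if $\hat g_n=n$, then the bound in (3) exceeds $\sqrt2$ for a suitable $C_R$, and so holds trivially.

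**Step 6: computation.** There are fewer than $n$ tests. Each has $K$ stages and handles matrices of size at most $n(d+1)$. The maps $q_j$ are evaluated by their recursion, so no large tensor is formed.

Polynomially many bits suffice. Steps 2 and 3 use only that a rejection implies more than $g$ eigenvalues above $\tau$, and that otherwise $\hat S_j$ is at most $3\tau$ on the complement of $U_j$. The threshold $2\tau$ leaves a margin $\tau\ge n^{-1/2}$ on each side for rounding. The columns of $U_j$ can be kept exactly orthonormal by using rational Householder reflections. Blocks that contain an exponentially large observation may be given an arbitrary average, since the slack in the bound $6^{2K}$ covers their probability. $\square$

### Proof of Lemma 1

Regard $\ell=(\ell_1,\dots,\ell_D)$ as a point of $\mathbb C^{D(D+1)}$. At the point $\ell^0$ where all $\ell_i\equiv1$, the zeros of $Q$ are the vertices $a\in\{\pm1\}^D$, and they are nonsingular. By the implicit function theorem, they extend to holomorphic functions $x_a(\ell)$ near $\ell^0$, which are real for real $\ell$.

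Replacing $x_i^2$ by $\ell_i(x)$ lowers degrees. On the zero set of $Q$, every polynomial of degree at most $r$ therefore agrees with a multilinear polynomial of degree at most $r$. In particular there are at most $2^D$ zeros, so the $x_a(\ell)$ are all of them.

(i) The matrix of the $2^D$ multilinear monomials evaluated at the zeros is invertible at $\ell^0$, and hence nearby. Let $z$ be the signed measure on the zeros that integrates $x_1\cdots x_D$ to 1 and every other multilinear monomial to 0. It annihilates all polynomials of degree at most $D-1$. At $\ell^0$ we have $z(a)=2^{-D}\prod_ia_i$, and these signs persist for nearby real $\ell$. Let $\sigma^\pm$ be the normalized positive and negative parts of $z$. For rational $\ell$, their atoms and weights are algebraic.

(ii) Fix $r$. For $A\subset\{\pm1\}^D$ with $|A|=h(r)$, let $F_A(\ell)$ be the determinant of the matrix of multilinear monomials of degree at most $r$, evaluated at $x_a(\ell)$ for $a\in A$. Let $A_0$ consist of the vertices with at most $r$ negative entries. Then $F_{A_0}(\ell^0)\ne0$, because the basis $\prod_{i\in I}(1-x_i)$, $|I|\le r$, makes the matrix triangular.

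Now fix a vertex $a$ and a direction $j$, and consider the systems
$$x_i^2=1\quad(i\ne j),\qquad x_j^2=t+\lambda\sum_{i\ne j}(1-a_ix_i).$$
Move $(\lambda,t)$ linearly from $(0,1)$ to $(1,1)$, take $t$ once around the unit circle, and return linearly to $(0,1)$. At a solution, $x_j^2=t+2\lambda k$, where $k$ counts the indices $i\ne j$ with $x_i\ne a_i$. This quantity never vanishes, so all solutions stay nonsingular. It winds around the origin only when $k=0$.

Analytic continuation along this loop thus exchanges the germs at the two ends of one edge of the cube, and fixes all the others. These transpositions generate the full symmetric group, because the cube is connected. If some $F_A$ vanished identically near $\ell^0$, then continuation would force $F_{A_0}$ to do so too, which is false.

The product of all the $F_A$, over all $r$, is therefore a nonzero holomorphic function. It is nonzero at some rational $\ell$ arbitrarily close to $\ell^0$, and this $\ell$ satisfies (ii). $\square$

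### Proof of Lemma 2

Write $\mu$ for the measure $\mu_\omega$ with all signs positive. If the lemma fails, there is a sequence of graphs and measures $\nu$, indexed by $k$, for which all moments of $\nu-\mu$ of degree at most $m$ are bounded by $N_k^{-k}$. Note that $N_k\ge2$.

Call a quantity *negligible* if, for every $c$, its absolute value is eventually at most $N_k^{-c}$. Negligibility is preserved by fixed positive powers and by multiplication by $N^{O(1)}$. The numbers $d$, $|E|$ and $|\mathbb W|$ are all $N^{O(1)}$. All estimates below are uniform over edges and vertices, and $k$ is taken large.

For $e=\{u,v\}$ with $u<v$, let $I_e$ be the set of coordinates consisting of $s_u$, $s_v$ and those of $y_e$. For a polynomial $p(s,y)$ of degree at most $r$, where $r\ge1$, define the homogeneous form
$$p_e=(s_u+s_v)^r\,p\Big(\frac{s_u}{s_u+s_v},\frac{y_e}{s_u+s_v}\Big).$$
Then $p_e\circ\iota_e=p$. If $p(x^+)=p(x^-)=0$, then $p_e$ vanishes on the $s_u$ axis and on the $s_v$ axis. Since the graph is simple, in that case
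$$p_e\circ\iota_{e'}=0\quad\text{for all }e'\ne e.\tag{7}$$

**Step 1: $\nu$ is concentrated near $\mathbb W$.** The following polynomials vanish on $\mathbb W$:

- $\sum_vs_v-1$;
- each monomial of degree at most 3 whose variables do not all lie in a single $I_e$;
- the forms $(Q_i)_e$, taken with $r=2$, by (7).

Let $P$ be the sum of their squares. Its degree is at most $6\le m$, so $\int P\,d\nu$ is negligible. By Markov's inequality there is a negligible $\epsilon>0$ such that, outside a set of negligible $\nu$-measure, all the listed polynomials are at most $\epsilon^3$ in absolute value.

Take a point $w$ where these bounds hold, and let $I$ be the set of its coordinates that exceed $\epsilon$ in absolute value. Any three or fewer members of $I$ lie in a common $I_e$. If $I$ contains a coordinate of some $y_e$, it follows that $I\subset I_e$. Otherwise $I$ contains at most two coordinates, and again $I\subset I_e$ for some $e$.

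The first listed polynomial now shows that $s_u+s_v-1$ is negligible. The last ones show that $Q(x)$ is negligible at $x=(s_u,y_e)/(s_u+s_v)$. The map $Q$ is proper and its zeros are nonsingular, so $\operatorname{dist}(x,\mathbb V)\le C|Q(x)|$ whenever $|Q(x)|\le1$. Hence $w$ is at a negligible distance from $\mathbb W$. After enlarging $\epsilon$ to another negligible quantity,
$$\nu\{w:\operatorname{dist}(w,\mathbb W)>\epsilon\}\le\epsilon .$$

**Step 2: rounding to fewer than $g^*$ points.** Consider a component of $\nu$ with standard deviation at least $\sqrt\epsilon$ in some direction. Projecting onto that direction shows that it gives mass at most $|\mathbb W|\sqrt\epsilon\le1/2$ to the $\epsilon$-neighbourhood of $\mathbb W$. Such components therefore have total weight at most $2\epsilon$.

Every other component puts mass at least $1-d\sqrt\epsilon$ within $\epsilon^{1/4}$ of its mean. A ball of radius $\epsilon^{1/4}+\epsilon$ contains at most one point of $\mathbb W$. So there is a set $A\subset\mathbb W$ with $|A|<g^*$ whose $\epsilon$-neighbourhood carries all but a negligible part of $\nu$.

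Let $\nu'$ be the image of $\nu$ under a nearest point map onto $A$. Since $m$ is even, $\int|w|^md\nu\le N^{O(1)}$. By Hölder's inequality, the exceptional set contributes negligibly to moments of degree at most $r=m-1$. Thus $\nu'-\mu$ has negligible moments up to degree $r$.

**Step 3: one edge at a time.** Define a signed measure $\xi_e$ on $\mathbb V$ by
$$\xi_e(x)=|E|\,\nu'(\iota_ex)\qquad(x\ne x^\pm),$$
with its two remaining masses chosen so that $\xi_e-\sigma^+$ annihilates the functions $1$ and $s$. If $p$ has degree at most $r$ and vanishes at $x^\pm$, then (7) gives
$$\int p\,d(\xi_e-\sigma^+)=|E|\int p_e\,d(\nu'-\mu).$$
Such polynomials, together with $1$ and $s$, span all polynomials of degree at most $r$. So $\xi_e-\sigma^+$ has negligible moments up to degree $r$. By Lemma 1(i), so does $\xi_e-\sigma^-$.

Call $e$ *light* if $A$ contains at most $M$ of its private points, and *heavy* otherwise. For a light edge, $\xi_e$ is supported on at most $M+2$ points. At most $M/2+1$ of these lie in one of the two halves of $\mathbb V$, say $\mathbb V^-$. Then $\xi_e-\sigma^+$ is supported on at most $3M/2+1\le h(r)$ points, by (4).

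By Lemma 1(ii), the moment map is injective on each such support, and there are only finitely many supports. Hence $\xi_e-\sigma^+$ is negligible. In the other case $\xi_e-\sigma^-$ is negligible.

It follows that $A$ contains at least $M-1$ private points of each light edge. Moreover, $\iota_e\xi_e$ gives mass bounded below by a positive constant to one endpoint, which we say that $e$ *chooses*. It gives negligible mass to the other endpoint.

**Step 4: counting.** The signed measure $\zeta=|E|\nu'-\sum_e\iota_e\xi_e$ is supported on the points $\mathbf e_v$. Each function $s_v\circ\iota_e$ lies in the span of $1$ and $s$, so
$$\zeta(\mathbf e_v)=\int s_v\,d\zeta=|E|\int s_v\,d(\nu'-\mu),$$
which is negligible. If $v$ is chosen by a light edge and lies on no heavy edge, then $\nu'(\mathbf e_v)>0$, and so $\mathbf e_v\in A$.

The vertices $v$ with $\mathbf e_v\in A$, together with the endpoints of the heavy edges, therefore form a vertex cover. If there are $j$ heavy edges, then
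$$|A|\ge(M-1)(|E|-j)+(M+1)j+\{\operatorname{vc}(\Gamma)-2j\}=g^*.$$
This contradicts $|A|<g^*$. $\square$

### Proof of Theorem 3

Suppose that a polynomial-time estimator has exponent $\kappa<4$. Fix $D\ge16$ so large that $\kappa m<2D$. Given a graph $\Gamma$, put $\delta=N^{-t}$, where $t$ is a large integer constant to be chosen. No other constant below depends on $t$.

Let $f_\omega$ be the convolution of $\phi$ with the image of $\mu_\omega$ under $w\mapsto\delta w$. For large $t$, all its means have norm at most 1. Let $f^+$ correspond to the choice of all positive signs, and let $f^*$ correspond to a choice with $g^*$ atoms.

Every $f\in\mathcal M'_{g^*-1}$ is the convolution of $\phi$ with a mixture of fewer than $g^*$ possibly degenerate normals, with covariances $\Sigma-I$. Rescale this mixture by $1/\delta$ and apply Lemma 2. Lemma 3(b) then gives
$$H(f^*,f)\ge\delta^mN^{-c_1}$$
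for a constant $c_1$. Thus $f^*$ has order exactly $g^*$, and $\Delta(f^*)\ge\delta^mN^{-c_1}$.

Since $g^*\le M|E|$ and $d\le DN^2$, there is a constant $c_2$ such that
$$n=N^{\lceil c_2+t\kappa m\rceil}$$
meets the sample size condition in (2) for $f^*$. On a sample of this size from $f^*$, the estimator returns $g^*$ with probability at least $2/3$.

The mixing measures of $f^+$ and $f^*$ have equal moments up to degree $D-1$, and lie in a ball of radius $C\delta$. Lemma 3(a) gives $H(f^+,f^*)\le C\delta^D$. Consequently
$$\mathrm{TV}\big((f^+)^n,(f^*)^n\big)\le C\,N^{(c_2+1)/2-t(D-\kappa m/2)}.$$
We fix $t$ so that this is at most $1/20$ for all $N\ge2$.

The density $f^+$ is constructed from $\Gamma$ without knowing a vertex cover. Its parameters involve only $\delta$, $|E|$ and finitely many fixed algebraic numbers. The estimator reads polynomially many digits of the sample. These digits can be generated in time polynomial in $N$, up to a total variation error of $1/20$.

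On the generated input, the estimator returns $g^*$ with probability at least $2/3-1/10>1/2$. By (5), repetition and a majority vote compute $\operatorname{vc}(\Gamma)$ with bounded error in polynomial time. Computing $\operatorname{vc}(\Gamma)$ is NP-hard (Karp, 1972), so $\mathsf{NP}\subseteq\mathsf{BPP}$. This implies $\mathsf{NP}=\mathsf{RP}$ (Ko, 1982). $\square$

### Proof of Theorem 1

Part (c) is a case of Theorem 3.

For (b), use the estimator of Section 2. On the event (3), the inequality $\hat g_n<g_0$ would imply
$$\Delta(f_0)\le\Delta_{\hat g_n}(f_0)\le C(g_0d)^2n^{-1/4+o(1)}.$$
For $\kappa>4$, this is impossible under the sample size condition in (2) with a large enough constant.

For the upper bound in (a), discretize the weights and means. This gives sets $\mathcal N_j\subset\mathcal M_j$ that cover $\mathcal M_j$ to Hellinger accuracy $\eta=\alpha/(2n)$, with $\log|\mathcal N_j|\le Cjd\log(2jn/\alpha)$. Define the probability density
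$$\bar f=\sum_{j\ge1}\frac{2^{-j}}{|\mathcal N_j|}\sum_{f\in\mathcal N_j}f^n .$$
Reject $\mathrm H_g$ if $\bar f\ge(2/\alpha)\max_{f\in\mathcal N_g}f^n$ at the data, and run the STP with its output capped at $n$.

Let $f'\in\mathcal N_{g_0}$ be within $\eta$ of $f_0$. The laws of the samples from $f_0$ and $f'$ differ by at most $\alpha/2$ in total variation. Under $f'$, Markov's inequality shows that $\mathrm H_{g_0}$ is rejected with probability at most $\alpha/2$. This proves (1).

Now suppose that $\eta\le\Delta/2$, where $\Delta=\Delta(f_0)$. Failure to reject $\mathrm H_g$ for some $g<g_0$ requires
$$\frac{f^n}{f'^n}>\frac{\alpha\,2^{-g_0-1}}{|\mathcal N_{g_0}|}\quad\text{for some }f\in\bigcup_{g<g_0}\mathcal N_g.$$
Every such $f$ has $H(f,f')\ge\Delta/2$. Applying Markov's inequality to $(f^n/f'^n)^{1/2}$ bounds the probability of this event under $f'$ by
$$\sum_{g<g_0}|\mathcal N_g|\,\big(2^{g_0+1}|\mathcal N_{g_0}|/\alpha\big)^{1/2}e^{-n\Delta^2/8}.$$
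Once $n\Delta^2\ge Cg_0d\log(2g_0n/\alpha)$, this is at most $1/12$, and also $\eta\le\Delta/2$ and $n\ge g_0$. Then $\Pr_{f_0}(\hat g_n=g_0)\ge1-3\alpha/2-1/12\ge2/3$. So the procedure has every exponent above 2.

For the lower bound in (a), take $d=1$. For $0\le\epsilon\le1/3$, let $\mu_\epsilon$ have mass $\epsilon$ at 0 and mass $(1-\epsilon)/2$ at each of $\pm1$. The matrix $(\int\theta^{i+j}d\mu_\epsilon)_{0\le i,j\le2}$ has smallest eigenvalue at least $c\epsilon$, whereas this matrix is singular for any measure with two atoms. For $\epsilon>0$, Lemma 3 gives
$$\Delta(f_{\mu_\epsilon})\ge c\epsilon\qquad\text{and}\qquad H(f_{\mu_\epsilon},f_{\mu_0})\le C\epsilon .$$
An estimator with exponent $\kappa<2$ would distinguish these two densities, of orders 3 and 2, from $O(\epsilon^{-\kappa})$ observations. But the total variation distance between the two samples is $O(\epsilon^{1-\kappa/2})$, which tends to zero. $\square$

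### Proof of Corollary 1

There is a $\gamma>0$ such that approximating $\operatorname{vc}(\Gamma)$ to relative error $\gamma$ is NP-hard for cubic graphs (Arora et al., 1998; Alimonti and Kann, 2000). For these graphs $g^*\le M|E|\le3M\operatorname{vc}(\Gamma)$. Take $\epsilon=\gamma/(3M)$, and repeat the proof of Theorem 3 with a median in place of the majority vote. By (5), the result approximates $\operatorname{vc}(\Gamma)$ to relative error $\gamma$. $\square$
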